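# Maximal Cliques in a Strongly Inhibited Hopfield Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete Hopfield-clique network of an $N$-vertex graph has weight $1$ on edges, weight $\rho<0$ on non-edges, and bias $w_0>0$. Jagota showed that for sufficiently negative $\rho$ its stable states are exactly the maximal cliques, and that serial updating reaches one within $2N$ switches. We derive both facts from one inequality and one count, for every real $\rho<0$ with $|\rho|>N-2+w_0$. When $|\rho|>2(N-2+w_0)$, the same formula for a unit's input identifies steepest descent with a greedy algorithm. For arbitrary $\rho<0$ and $w_0>0$, we bound the number of switches by $2N\lceil (N-1+w_0)/(1+|\rho|)\rceil$. Hence $\rho$-annealing with the doubling schedule and $0<w_0\le1$ makes $O(N^2)$ switches.

## 1 Cliques and Maximal Cliques

A *clique* of a graph is a set of pairwise adjacent vertices. It is **maximal** when no further vertex can be added to it. In the path $a,b,c,d$, the set $\{a,c\}$ is not a clique, $\{b\}$ is a clique that is not maximal, and $\{b,c\}$ is a maximal clique.

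Jagota [6] searches for large cliques by energy descent in a Hopfield network. His report has no statement labeled as a theorem. We take its main theorem to be the result that makes the descent correct and efficient:

1. For $\rho<-N$ and $0<w_0<1$, the stable states are exactly the maximal cliques (his Lemma 1).
2. If moreover $\rho<-2N$, every serial run ends within $2N$ switches (his Lemma 2).

Theorem 1 below contains both statements. Section 3 adds his description of steepest descent and of the stable states for rational $\rho$, and improves his running-time bound.

The closest earlier arguments are the following.

- **Stable states.** In [6], the first statement is reached by taking $\rho$ rational, defining degree-ratio sets, characterizing them by an integrality argument, and specializing to denominator 1. Alkhouri et al. [1] study the same objective on the continuous cube, for independent sets. They use a matching rewriting of the objective and a comparable penalty threshold, and they exclude non-independent and non-maximal sets in turn.
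- **Convergence.** The sketch in [6], credited there to T. Grossman, follows a unit through time and shows that once it switches ON it stays ON. Shrivastava, Dasgupta and Reddy [8] prove the $2N$ bound for networks with nonpositive weights. The same switching rule, on the complement graph, is a standard self-stabilizing algorithm for maximal independent sets [4].

Our proof of Theorem 1 needs no degree-ratio sets, no arithmetic of $\rho$, and no tracking of a unit's history. It determines once which switches are possible and reads off both conclusions.

The gain is modest, because the earlier proofs are already short. The sign computation is the usual penalty argument, and our count is a one-step form of Grossman's observation. The claim of simplicity is relative to the proofs in [1, 6]. We have not compared with the full proofs in [7, 8], and we do not claim to beat every direct argument of this kind. The one result for which we know no precedent is Theorem 3, with its corollary.

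## 2 Hopfield-clique Network

Let $G$ be a simple graph on a set $V$ of $N$ vertices, also called *units*. Fix real numbers $w_0>0$ and $\rho<0$, and write $r=|\rho|$. Distinct units $u,v$ have weight $w_{uv}=1$ if they are adjacent and $w_{uv}=\rho$ otherwise.

A *state* is the set $S\subseteq V$ of ON units. The input to a unit $v$, whether ON or OFF, is

$$n_v(S)=w_0+\sum_{u\in S\setminus\{v\}}w_{uv}.$$

An OFF unit may switch ON if its input is positive, and an ON unit may switch OFF if its input is negative. A *serial run* is any sequence of such switches, made one at a time. A state is *stable* if no switch is possible.

This is the usual energy descent [5]. The energy $-w_0|S|-\sum_{\{u,v\}\subseteq S}w_{uv}$ changes by $-n_v(S)$ when $v$ is added and by $+n_v(S)$ when $v$ is removed. So the stable states are its local minima, and a switch of $v$ lowers it by $|n_v(S)|$.

Let $k_v=|S\setminus\{v\}|$, and let $c_v$ be the number of units in $S\setminus\{v\}$ that are not adjacent to $v$. Call $v$ *free* if $c_v=0$ and *blocked* otherwise. Each of the $k_v$ units contributes $1$ to the input, less $1+r$ if it is not adjacent to $v$. Thus

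$$n_v(S)=(w_0+k_v)-(1+r)\,c_v. \tag{1}$$

**Theorem 1** *Let $w_0>0$, $\rho<0$ and $|\rho|>N-2+w_0$. Then (a) the stable states are exactly the maximal cliques of $G$, and (b) every serial run, from any initial state, has at most $2N$ switches.*

**Proof:** Since $0<w_0+k_v<1+r$, formula (1) is positive for free units and negative for blocked units. Hence:

> The possible switches are exactly those that turn ON a free unit or turn OFF a blocked unit. $\quad(*)$

(a) No ON unit is blocked exactly when $S$ is a clique. No OFF unit is free exactly when no outside vertex is adjacent to all of $S$.

(b) By $(*)$, a switch adds a free ON unit or removes a blocked one, and it never makes a free ON unit blocked. So

$$\Phi(S)=\#\{\text{blocked ON units}\}-\#\{\text{free ON units}\}$$

falls by at least $1$ at each switch. It always lies between $-N$ and $N$. $\Box$

The hypothesis holds whenever $\rho<-N$ and $0<w_0<1$, so both statements of Section 1 follow at full strength.

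The threshold cannot be lowered for all graphs. Let $G$ be a complete graph with one edge removed. In the state $V$, the two ends of the missing edge have input $N-2+w_0-r$, and every other unit has positive input. So the non-clique $V$ is stable if $r\le N-2+w_0$.

**Example.** On the path $a,b,c,d$, one run is $\{a,c\}\to\{a,b,c\}\to\{b,c\}$. Along it, $\Phi$ takes the values $2,1,-2$.

## 3 Discrete Descent Dynamics

Nothing in this section is needed for Theorem 1. It shows that formula (1) also yields the accompanying results.

### 3.1 Steepest Descent

Steepest descent (SD) always makes a possible switch with the largest energy decrease $|n_v(S)|$. Jagota [6] relates it, for $\rho<-2N$, to the following greedy algorithm.

1. While $S$ is not a clique, delete a vertex of minimum degree in $G[S]$.
2. While some outside vertex is adjacent to all of $S$, add such a vertex.

**Theorem 2** *Let $w_0>0$, $\rho<0$ and $|\rho|>2(N-2+w_0)$. From any initial state, the runs of SD are exactly the runs of this algorithm, with ties broken arbitrarily in both.*

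**Proof:** The hypothesis implies that of Theorem 1, so $(*)$ holds. Put $s=|S|$. By (1), adding a free unit lowers the energy by $w_0+s$. Removing a blocked unit $v$ lowers it by $(1+r)c_v-(w_0+s-1)$.

If $S$ is a clique, only additions are possible. They all tie, and each leaves a clique. This is Step 2.

Otherwise a removal is possible. The best removals have the largest $c_v$, that is, the smallest degree in $G[S]$. If an addition is also possible, then $s\le N-1$. In that case the decrease from any removal exceeds the decrease from the addition by at least $r-2(w_0+s-1)>0$. This is Step 1. $\Box$

### 3.2 $\rho$-annealing

In $\rho$-annealing [6], one starts from $S=V$ and runs SD to a stable state at each of $r=\frac18,\frac14,\frac12,1,2,\dots$ in turn. The process stops after the first stage with $r\ge N$.

**Stable states.** Let $d_v=k_v-c_v$ be the number of neighbors of $v$ in $S$. Call $S$ an *$r$-degree-ratio set* if $S=\{v: d_v\ge r\,c_v\}$. This is Jagota's definition with the denominator cleared. We include his characterization, with essentially his proof, for completeness.

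**Lemma 1 ([6])** *If $r=x/y$ with $x,y$ positive integers and $0<w_0<1/y$, then the stable states are exactly the $r$-degree-ratio sets.*

**Proof:** By (1), $n_v=w_0+(d_v-rc_v)$, and the bracket is an integer multiple of $1/y$. So $n_v>0$ if $d_v\ge rc_v$, and $n_v<0$ otherwise. $\Box$

**Running Time.** For $r=x/y$, the argument in [6] divides the range of the energy by a lower bound on each decrease. The quotient is $(x+y)N(N-1)$, which grows with $x$ and $y$. The next bound removes this dependence. It uses the familiar device of rounding thresholds to integers (see [3]) and counting pairs of units (see also [2]).

**Theorem 3** *For all real $\rho<0$ and $w_0>0$, every serial run has at most*

$$2N\left\lceil\frac{N-1+w_0}{1+|\rho|}\right\rceil$$

*switches.*

**Proof:** For $0\le k<N$, let $\theta_k=\lceil (w_0+k)/(1+r)\rceil-1$, and put $\theta=\theta_{N-1}$. Then $0\le\theta_k\le\theta$. By (1), a unit $v$ with $k_v=k$ can switch ON only if $c_v\le\theta_k$, and can switch OFF only if $c_v\ge\theta_k+1$.

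Call a unit *original* if it was ON in the initial state $S_0$ and has not yet switched. Let $O$ be the set of original units. Let $M$ be the number of non-adjacent pairs in $S$ that are not contained in $O$. Define

$$\Psi=M+\theta\,|O|+\sum_{j=|S|}^{N-1}\theta_j .$$

Always $\Psi\ge0$. Initially $M=0$ and $O=S$, so $\Psi\le\theta N$. Consider a switch of a unit $v$ with $k_v=k$.

- If $v$ switches ON, then $M$ rises by $c_v\le\theta_k$ and the sum loses $\theta_k$. So $\Psi$ does not rise.
- If $v$ is original and switches OFF, then $M$ does not rise, the middle term loses $\theta$, and the sum gains $\theta_k\le\theta$. So $\Psi$ does not rise.
- If $v$ is not original and switches OFF, then $M$ falls by $c_v\ge\theta_k+1$ and the sum gains $\theta_k$. So $\Psi$ falls by at least $1$.

There are therefore at most $\theta N$ switches of the third kind, and at most $|S_0|$ of the second. At any time, the ON switches outnumber the OFF switches by $|S|-|S_0|\le N-|S_0|$. The total is thus at most

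$$2(|S_0|+\theta N)+N-|S_0|\le 2N(\theta+1). \qquad\Box$$

Under the hypothesis of Theorem 1 we have $\theta=0$, and the bound is again $2N$.

**Corollary 1** *Let $0<w_0\le1$. For every fixed $\rho<0$, a serial run has at most $2N^2$ switches. With the schedule above, $\rho$-annealing makes at most $10N^2+2N(\log_2N+5)$ switches in total.*

**Proof:** By Theorem 3, a run at parameter $r$ has at most $2N\lceil N/(1+r)\rceil\le 2N^2$ switches. The schedule has $r_j=2^{j-3}$ for $j=0,1,\dots$, and its last value is below $2N$. So there are fewer than $\log_2N+5$ stages. Stage $j$ makes at most $2N^2/(1+r_j)+2N$ switches, and

$$\sum_j \frac1{1+r_j}<3+\sum_{i\ge0}2^{-i}=5. \qquad\Box$$

The bound stated for $\rho$-annealing in [6] is $O(N^2\log N)$. The $O(N)$ bound conjectured there is not settled here.

## 4 Conclusion

The input to a unit is a positive term minus $1+|\rho|$ for each ON non-neighbor. When $|\rho|>N-2+w_0$, a single non-neighbor decides the sign, and both the clique characterization and the $2N$ bound follow at once. For weaker inhibition, a unit tolerates several non-neighbors, and each extra one tolerated adds at most $2N$ switches to the bound.

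## References

[1] I. Alkhouri, C. Le Denmat, Y. Li, C. Yu, J. Liu, R. Wang, and A. Velasquez. Differentiable quadratic optimization for the maximum independent set problem. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, 2025. arXiv:2406.19532.

[2] E.M. Adam, M.A. Dahleh, and A. Ozdaglar. On threshold models over finite networks. arXiv:1211.0654, 2012.

[3] E. Goles, F. Fogelman-Soulié, and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 12:261–277, 1985.

[4] S.M. Hedetniemi, S.T. Hedetniemi, D.P. Jacobs, and P.K. Srimani. Self-stabilizing algorithms for minimal dominating sets and maximal independent sets. *Computers and Mathematics with Applications*, 46:805–811, 2003.

[5] J.J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, USA*, 79:2554–2558, 1982.

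[6] A. Jagota. Approximating maximum clique with a Hopfield network. Technical Report 92-33, Department of Computer Science, SUNY at Buffalo, 1992.

[7] A. Jagota. A Hopfield-style network with a graph-theoretic characterization. *Journal of Artificial Neural Networks*. Cited in [6] as the source of the rigorous proof of its Lemma 2.

[8] Y. Shrivastava, S. Dasgupta, and S.M. Reddy. Guaranteed convergence in a class of Hopfield networks. *IEEE Transactions on Neural Networks*, 3(6):951–961, 1992.
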